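# Discrimination in Unbalanced Online Markets: Permanent Effects of Social Bias and Rating Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Online labor platforms rely on reviews to wear down prejudice. In the model of Monachou and Ashlagi, where each employer meets one worker, the effect of a biased prior does vanish as reviews accumulate. We determine how much of this conclusion survives when workers outnumber employers and each employer chooses from a uniformly random shortlist. Reviews remain honest, and every worker keeps receiving them at a positive rate. We prove that, in steady state and as lifetimes grow, the worst-case ratio of minority to majority earnings equals *the probability that a worker is the only candidate on his list*. The worst case is taken over preference distributions, priors and population shares. It is approached, in every steady state, by markets with a small minority and a heavily weighted prior, in which an arbitrarily small share of employers holds an arbitrarily small bias. Finally, among rating systems that filter reviews by shortlist length, equal long-run earnings are guaranteed exactly by those that count only uncontested hires.

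## 1 Introduction

Discrimination is well documented on online platforms [8], and there is evidence that reviews reduce it [7]. The usual explanation is that much of it is *belief-based*: employers fall back on beliefs about a group only while they know little about the individual. Monachou and Ashlagi [14] formalize this in a large two-sided market with naïve learning from reviews. Their Theorem 2 shows that equally skilled workers reach the same limiting rating whatever the employers' priors. Lambin and Palikot [12] also obtain vanishing effects of group priors, under Bayesian learning.

The market in [14] is balanced, so workers never compete for a job. Its authors ask how the effect of bias changes in unbalanced markets. We keep their beliefs, utilities and reviews, and let each employer choose from a uniformly random shortlist. Let $\psi(0)$ be the probability that a worker faces no rival. We show that long-run minority earnings are at least $\psi(0)$ times majority earnings (Theorem 1), and that this is best possible for every distribution of shortlist lengths (Theorem 2). For example, spread $\rho\in[1,2]$ workers per employer as evenly as possible. The worst-case ratio is then $(2-\rho)/\rho$, which falls from one in a balanced market to zero at two candidates per job.

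The extremal markets have specially designed preferences, a small minority and a heavily weighted prior. A second example, with long shortlists, gives a permanent gap among low-skilled workers for any prior and any minority share (Proposition 1). We also characterize the review filters based on shortlist length that restore equality (Theorem 3).

The cause is a reversal of the selection effect in reviews [1, 4]. Without rivals, a worker with a low rating is hired only by employers whom he suits well, so his reviews improve. With rivals, he may be hired mostly when nobody better is available, regardless of fit. A worker with a higher rating also wins contests, and he wins those in which his fit is good. Both ratings can then confirm themselves.

Earlier explanations of lasting discrimination use ingredients that are absent here. In Bardhi, Guo and Strulovici [3] and Komiyama and Noda [10], disfavored workers are not tried, so learning stalls. In Che, Kim and Zhong [6], skills change and ratings go stale. In Smit and Santos [16], the reviews themselves are biased. Lang, Manove and Dickens [13] show that competition among applicants amplifies a slight preference, but that preference persists. In our model skills are fixed, reviews are honest and never stop, and each employer's bias about each worker tends to zero.

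Technically, a rating is a nonlinear urn. Lock-in for such urns is classical [2, 9], and our martingale barrier arguments are standard in that literature [15]. Multiple limiting ratings also arise when reviewers imitate the displayed average [11]. Bondi [5] studies naïve learning with self-selection between competing products. Here the urn function is itself an equilibrium object, determined by the ratings of the rivals. The main work is to show that, in our construction, *every* steady state places a tipping point next to the rating at which workers enter.

## 2 Model

Apart from the shortlists, the market is that of [14].

**Agents.** In each period, constant masses of majority ($A$) and minority ($B$) workers arrive, and each worker stays for $K$ periods. The minority share is $s\in(0,1)$. In both groups a fraction $q_0=G_0/N_0$ has skill $Q=H$ and the rest has skill $Q=L$, where $0<G_0<N_0$ are integers. A fraction $\pi\in(0,1]$ of employers is discriminating ($D$) and the rest is not ($N$).

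**Ratings and social bias.** A worker of age $k$ with $G_k$ good and $B_k$ bad reviews has *rating*
$$q_k=\frac{G_k+G_0}{n_k},\qquad n_k=G_k+B_k+N_0 .$$
Employers use the rating as their belief about his skill, with one exception. A $D$ employer's belief about a minority worker is $q_k-b/n_k$, where $b=(1-\beta)G_0$ and $\beta\in(0,1)$.

**Shortlists.** In each period every worker is placed on one employer's shortlist, uniformly at random. He faces $J$ rivals, drawn independently from the population. Write
$$\psi(x)=\mathbb E\,x^J .$$
The balanced market is $\psi\equiv1$. If $\rho\in[1,2]$ workers per employer are spread evenly, then $\psi(0)=(2-\rho)/\rho$. If each worker applies to an independently chosen employer, then $J$ is Poisson and $\psi(0)=e^{-\rho}$.

**Actions, utility and reviews.** The employer observes an independent *fit* $A\sim F_A$ for each candidate. A candidate's *score* is his fit plus her belief. She hires the candidate with the highest score if that score is nonnegative. Her utility is $A+\mathbf 1_{\{Q=H\}}+P$, where $P\sim F_P$ is an independent shock. We take $\mathbb EP=0$ by moving its mean into $A$. With probability $\eta>0$ she leaves a review, which is good exactly when her utility is nonnegative. Put
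$$\phi_Q(a)=\mathbb P(a+\mathbf 1_{\{Q=H\}}+P\ge0).$$

**Worker welfare.** A *steady state* is a population distribution of groups, skills and review counts that reproduces itself when rivals are drawn from it. One exists for each $K$ (Appendix A). A job pays one. Since we study lasting effects, we measure welfare by undiscounted expected earnings per period, $w_Q^c(K)$, for group $c$ and skill $Q$.

A *long-run state* is a limit of steady states, along a sequence $K\to\infty$, in which the rating distribution of each class $(c,Q)$ converges weakly to some $\mu^c_Q$. Every sequence of steady states with $K\to\infty$ has such a subsequence. We write $w_Q^c$ for limiting earnings and $w^c=q_0w_H^c+(1-q_0)w_L^c$.

**Assumptions.** A *market* is a choice of the parameters above satisfying two conditions.

**Assumption 1 (Richness).** *$F_A$ has a bounded density $f_A$, $F_P$ is continuous, and their supports are bounded intervals $[\underline a,\overline a]$ and $[\underline p,\overline p]$. Moreover, $\overline a>0$, $\underline a+q_0\le0$, $\underline a+\overline p>0$ and $\overline a+1+\underline p<0$.*

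**Assumption 2 (Hiring never stops).** *$\psi(F_A(-1))>0$.*

The first is the richness assumption of [14] together with a bounded density. The second is automatic when $\psi(0)>0$. A rival with fit below $-1$ is never hired, so every worker is hired in every period with probability at least
$$\underline h=\mathbb P(A\ge0)\,\psi(F_A(-1))>0 .$$

## 3 Effects of Belief-Based Social Bias under Competition

**Hiring decisions in the long run.** Fix a long-run state. Let $\Phi$ be the distribution function of $A+q$ when $q$ is drawn from the limiting distribution of all ratings. Define
$$h(q)=\mathbb E\big[\psi(\Phi(A+q))\mathbf 1_{\{A+q\ge0\}}\big],\qquad 
g_Q(q)=\mathbb E\big[\phi_Q(A)\,\psi(\Phi(A+q))\mathbf 1_{\{A+q\ge0\}}\big].\tag{1}$$
These are the probabilities of a hire and of a satisfactory hire at rating $q$. The function $h$ is nondecreasing. Ratings drift in the direction of
$$v_Q(q)=g_Q(q)-q\,h(q).$$
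This function is continuous, and $v_Q(0)>0>v_Q(1)$ by Assumption 1.

**Lemma 1.** *In every long-run state, for each group $c$ and skill $Q$:*

1. *$w_Q^c=\int h\,d\mu_Q^c$;*
2. *$\mu_Q^c$ is supported between the smallest and the largest zero of $v_Q$;*
3. *$\eta\,|v_Q(q)|\,\mu_Q^c(dq)\le dq$ as measures on $[0,1]$.*

All proofs are in the Appendix. The function $h$ does not depend on anyone's group, so a long-run gap can only come from ratings. Our first example shows that such a gap occurs.

**Proposition 1.** *Fix any $G_0,N_0,\beta,\pi,s$ and $\eta$. There are $\psi,F_A,F_P$ and $\varepsilon>0$ such that every long-run state satisfies $w_L^B\le(1-\varepsilon)w_L^A$.*

**The size of permanent discrimination.** Uncontested jobs limit the damage.

**Theorem 1 (Earnings guarantee).** *In every long-run state of every market, for each skill $Q$,*
$$w_Q^B\ge\psi(0)\,w_Q^A\qquad\text{and}\qquad w_Q^A\ge\psi(0)\,w_Q^B .$$

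For $\psi\equiv1$ this gives the long-run equality found in [14]. Our main result shows that the guarantee cannot be improved.

**Theorem 2 (Permanent discrimination from a small bias).** *Fix $\psi$ with $\psi(0)<1$, a rational $q_0\in(0,1)$, and $\eta>0$. For every sufficiently small minority share $s>0$ and every $\varepsilon>0$, there are $F_A$, $F_P$, $\beta_0<1$ and $C<\infty$ with the following property. Whenever $\beta,\pi,N_0$ satisfy $q_0N_0\in\mathbb N$,*
$$\beta_0\le\beta<1\qquad\text{and}\qquad\pi(1-\beta)\sqrt{N_0}\ge C,\tag{2}$$
*every long-run state satisfies*
$$\max\Big\{\frac{w_H^B}{w_H^A},\ \frac{w^B}{w^A}\Big\}\le\psi(1-q_0+q_0s)+\varepsilon .\tag{3}$$

The first term on the right of (3) is the probability that no rival is a high-skilled majority worker. The distributions do not depend on $\beta$, $\pi$ or $N_0$. Thus any positive $\pi$ and any small positive $1-\beta$ suffice once the prior has enough weight.

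The proof covers every $s$ that satisfies the explicit condition (B.2). For instance, it covers two candidates per job, $q_0=1/2$ and $s=1/5$, where the bound is $3/5+\varepsilon$. Letting $q_0\to1$ and $s\to0$ gives the exact worst case.

**Corollary 1.** *For every $\psi$, the infimum of $w^B/w^A$ over all markets with shortlist distribution $\psi$, and over their long-run states, equals $\psi(0)$.*

With even spreading, for example, a ratio of at least four fifths is guaranteed if and only if $\rho\le10/9$.

The construction works as follows. Most fits are ordinary and a few are excellent. An established worker's rating depends on the share of excellent fits among his jobs. If too few weak rivals are present, he wins fewer ordinary jobs and his rating rises. Newcomers then lose to him even when their fit is excellent, and they sink to a lower tier. Equilibrium therefore requires a lower tier of a definite size, made up of workers as skilled as those above them. To supply both tiers, the tipping point must settle next to the entry rating $q_0$. A small bias then decides who falls.

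**How much bias is needed.** The scale in (2) is also the right one.

**Proposition 2.** *Suppose $F_A(-1)>0$, as it is in our examples. There is a constant $C'$, depending only on $\psi,F_A,F_P,\eta$, such that for every $K$, every steady state and each $Q$,*
$$|w_Q^A(K)-w_Q^B(K)|\le C'\,\pi(1-\beta)\sqrt{N_0}.$$

## 4 Policy Design

The platform observes how many candidates each employer saw. A *review filter* counts a review from a hire with $j$ rivals with probability $\sigma_j$, where $\mathbb E\sigma_J>0$. Employers see only the counted reviews. Unlike the directed matching policy of [14], a filter needs no information about anyone's group, and it leaves the matching unchanged.

**Theorem 3 (Filters that guarantee equality).** *Fix $\psi$ and a review filter.*

1. *If only uncontested hires are counted, then $w_Q^A=w_Q^B$ for both skills, in every long-run state of every market.*
2. *If contested hires are counted with positive probability, then for every $\varepsilon>0$ there is a market in which every long-run state satisfies*
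$$\frac{w^B}{w^A}\le\frac{\psi(0)}{\int_0^1\psi(x)\,dx}+\varepsilon .$$

The fraction in part 2 is below one and does not depend on the filter. Giving contested reviews a small weight therefore does not approximately restore equality in the worst case. Part 1 requires $\psi(0)>0$, which the platform can arrange by showing some workers alone. Its cost is that counted reviews arrive more slowly.

## 5 Conclusion and Open Questions

An unlimited supply of honest reviews need not remove belief-based discrimination when workers compete. With random shortlists and naïve employers, the guarantee that remains is exactly the share of uncontested applications.

Our examples are worst cases. Which standard families of fit distributions admit a permanent gap? What is the exact worst case at a prescribed minority share? We have also studied only steady states with random shortlists. Convergence to a steady state, and shortlists chosen by a ranking algorithm, remain open.

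# Appendix

Appendix A develops the large-market tools. Appendices B and C prove the results of Sections 3 and 4.

## A Large Markets

### A.1 Steady states

For fixed $K$ there are finitely many combinations of group, skill and review counts. Map a distribution of rivals to the resulting distribution of a random worker at a uniformly random age. This is a continuous map of a simplex to itself, so Brouwer's theorem gives a steady state.

If $U:\mathbb R\to[0,1]$ is nondecreasing, then $\int(U(x+t)-U(x))\,dx\le t$ for $t\ge0$. Hence, for bounded $\zeta$,
$$q\mapsto\mathbb E[\zeta(A)U(A+q)]\ \text{ is Lipschitz with constant }\|\zeta\|_\infty\|f_A\|_\infty .\tag{A.1}$$

The count $n_k-N_0$ dominates $X\sim\mathrm{Bin}(k-1,\eta\underline h)$. Since $N_0\ge2$ and $\mathbb E[1/((X+1)(X+2))]\le(\eta\underline hk)^{-2}$,
$$\mathbb E\,n_k^{-2}\le\min\{N_0^{-2},(\eta\underline hk)^{-2}\}.\tag{A.2}$$

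Let $\Phi_K^e$ be the steady-state distribution function of a rival's score for an employer of type $e\in\{N,D\}$. Define $h_K^e$ and $g_{Q,K}^e$ by (1) with $\Phi_K^e$ in place of $\Phi$. By (A.2), the population mean of $b/n_k$ tends to zero. Along a sequence defining a long-run state, both $\Phi_K^e$ therefore converge uniformly to $\Phi$. As $\psi$ is uniformly continuous,
$$h_K^e\to h,\qquad g_{Q,K}^e\to g_Q\qquad\text{uniformly}.\tag{A.3}$$

### A.2 Dynamics of a rating

Fix a long-run state and a class $(c,Q)$, and drop the subscript $Q$. Let $t_k=b/n_k$ for a minority worker and $t_k=0$ for a majority worker. For $\gamma\in[0,1]$, define the *shifted rating*
$$x_k=q_k-\gamma t_k\in[0,1].$$
A review $R\in\{0,1\}$ changes it by $(R-x_k)/(n_k+1)$. By (A.3),
$$\mathbb E[x_{k+1}-x_k\mid\mathcal F_k]=\frac{\eta}{n_k+1}\big(\Delta_k+o(1)\big),$$
uniformly in the state as $K\to\infty$. Here, with $q=q_k$, $t=t_k$ and $\bar h=(1-\pi)h(q)+\pi h(q-t)$,
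$$\Delta_k=(1-\pi)v(q)+\pi v(q-t)-\pi t\,h(q-t)+\gamma t\,\bar h .\tag{A.4}$$
The last two terms have a nonpositive sum if $\gamma=0$ and a nonnegative sum if $\gamma=1$.

Let $M$ be the martingale part of $x$. The squared increments of $x$ after a stopping time $\tau$ sum to at most $\sum_{n>n_\tau}n^{-2}\le1/n_\tau$. The maximal inequality gives
$$\mathbb P\Big(\sup_{k\ge\tau}|M_k-M_\tau|\ge r\ \Big|\ \mathcal F_\tau\Big)\le\frac1{n_\tau r^2}.\tag{A.5}$$

**Lemma A.1 (Barrier).** *Let $0\le a<a'\le1$ and $0<d\le a'-a$. Suppose that, for some $\delta>0$, we have $\Delta_k\le-\delta$ whenever $x_k\in[a,a']$ and $n_k\ge n_*$.*

1. *For large $K$, if $x_\tau\le a'-d$ and $n_\tau\ge n_*$, the conditional probability that $x$ later exceeds $a'$ is at most $16/(n_*d^2)$.*
2. *If $n_*=N_0$ and $x_1\le a'-d$, then $\mu^c((a,1])\le16/(N_0d^2)$.*
3. *If $a'=1$, then $\mu^c((a,1])=0$.*

*The mirror statements hold for positive drift.*

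*Proof.* For part 1 we may assume $n_*d^2\ge16$, so each step has size at most $d/2$. Consider the last visit to $[0,a'-d]$ before $x$ first exceeds $a'$. One step later $x\le a'-d/2$, and the drift is negative from then until the crossing. So $M$ gains at least $d/2$ over that stretch. Apply (A.5) with $r=d/4$.

Next fix $r,\varepsilon\in(0,1)$. By (A.2) and (A.5) there is $k_0$, independent of $K$, such that with probability at least $1-\varepsilon$,
$$n_{k_0}>\max\{n_*,3/r\}\qquad\text{and}\qquad\sup_{k\ge k_0}|M_k-M_{k_0}|<r/3 .$$
Suppose this happens and $x$ never exceeds $a'$. While $x_k>a$ and $k\ge k_0$, the drift is at most $-\eta\delta/(2(N_0+k))$. The harmonic series diverges, so $x$ visits $[0,a]$ between $k_0$ and some age $k_1$ independent of $K$. The last-visit argument shows that $x_k<a+r$ from then on.

Ages below $k_1$ have vanishing weight as $K\to\infty$, and $q_k-x_k\to0$ in probability by (A.2). Letting $r,\varepsilon\to0$ proves part 3, and together with part 1 it proves part 2. ∎

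## B Proofs from Section 3

***Proof of Lemma 1.*** By (A.1) and (A.3), the hiring probability at age $k$ is $h(q_k)+O(1/n_k)+o(1)$. Averaging over ages proves part 1.

Take $\gamma=0$, so that $\Delta_k=v(q_k)+O(1/n_k)$. Lemma A.1(3) applies to every $a$ above the largest zero of $v$, and its mirror applies below the smallest zero. This proves part 2.

For part 3, let $\chi\ge0$ be a $C^1$ function supported in $\{v>0\}$, and fix $\varepsilon>0$. Taylor's formula for $\int_0^{q_k}\chi$, summed over ages $k\ge\varepsilon K$, gives
$$\int_0^1\chi\ \ge\sum_{\varepsilon K\le k\le K}\mathbb E\,\frac{\eta\,\chi(q_k)v(q_k)}{n_k+1}-\sum_{\varepsilon K\le k\le K}\mathbb E\Big[\frac{o(1)}{n_k}+\frac{O(1)}{n_k^2}\Big].$$
The second sum tends to zero by (A.2). In the first, $\chi v\ge0$ and $n_k+1\le K+N_0$. Letting $K\to\infty$ and then $\varepsilon\to0$ yields $\eta\int\chi v\,d\mu^c\le\int\chi$. The set $\{v<0\}$ is treated symmetrically. ∎

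***Proof of Proposition 1.*** Choose $r\in(q_0,1)$ and put $\theta=1/r-1$. Choose $z$ outside the countable set of possible beliefs, with
$$\max\{\beta q_0,\ G_0/(N_0+1)\}<z<q_0 .$$
For small $\alpha>0$ let
$$\psi(x)=\theta\alpha+(1-\theta\alpha)\,x^{\lceil\alpha^{-1/2}\rceil}.$$
The fit is uniform on $[1-z,1-z+\alpha]$ with probability $\alpha$, on $[-2,2]$ with probability $\alpha^2$, and on $[0,\alpha]$ otherwise. The shock is uniform on $[-\frac23(1-z),-\frac13(1-z)]$ with probability $1-\alpha$. Otherwise it is uniform on $[-4,\overline p]$, where $\overline p>4$ makes $\mathbb EP=0$. Both assumptions hold. Below, $\alpha\to0$, estimates are uniform over long-run states, and $K$ is large given $\alpha$.

We have $h\ge\theta\alpha/2$ and $h-g_H\le\alpha h+\alpha^2$. By Lemma 1(2), high-skilled workers have long-run ratings $1-O(\alpha)$. Hence $\psi(\Phi(x))=\theta\alpha+o(\alpha)$ for fixed $x<1$, and $\psi(\Phi(x))\to1$ for fixed $x>1$. Locally uniformly on $[0,1)\setminus\{z\}$,
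$$h(q)/\alpha\to\theta+\mathbf 1_{\{q>z\}},\qquad g_L(q)/\alpha\to\mathbf 1_{\{q>z\}}.\tag{B.1}$$
Also $g_L\le\alpha+\alpha^2+\alpha h$ and $h$ is nondecreasing, so the zeros of $v_L$ are at most $r+o(1)$. Thus $\theta-o(1)\le h/\alpha\le\theta+1+o(1)$ on the support of $\mu_L^c$.

By (B.1), any fixed number of a low-skilled worker's first reviews has the following limiting law. At ratings below $z$, all reviews are bad. Above $z$, a majority worker's review is good with probability $r$, and a minority worker's with probability at most $r$. The minority worker's first review is good with probability
$$r'=\frac{1-\pi}{\theta+1-\pi}<r .$$

Let $S_n$ be the probability that a rating stays above $z$ through $n$ independent Bernoulli($r$) reviews. Then $S_n\downarrow S$, and $S>0$ by the strong law, since $r>z$.

Fix $z<z_1<z_2<r$. A majority worker's rating after $n$ reviews is at least $z_2$ with limiting probability at least $S-o_n(1)$. Since $v_L>0$ on $[z_1,z_2]$, Lemma A.1(1) then keeps it at least $z_1$, except with probability $O(1/n)$.

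A bad first review takes the rating below $z$. So a minority worker falls below $z$ within $n$ reviews with limiting probability at least $1-(r'/r)S_n$. In that case his rating is below $z/2$ after $2n+N_0$ reviews. Since $v_L<0$ on $[z/4,3z/4]$, Lemma A.1(1) with $\gamma=0$ keeps it at most $3z/4$, except with probability $O(1/n)$.

Letting $n\to\infty$, we obtain
$$\limsup_{\alpha\to0}\frac{w_L^B}{w_L^A}\le\frac{\theta+(r'/r)S}{\theta+S}<1 .\qquad∎$$

***Proof of Theorem 1.*** Let $q_-\le q_+$ be the extreme zeros of $v_Q$. By Lemma 1 and the monotonicity of $h$, it suffices to show that $h(q_-)\ge\psi(0)h(q_+)$. Suppose not. Then $q_-<q_+$. Put
$$W_\pm(a)=\frac{\psi(\Phi(a+q_\pm))\,\mathbf 1_{\{a+q_\pm\ge0\}}}{h(q_\pm)} .$$
We have $\mathbb EW_\pm(A)=1$ and $\mathbb E[\phi_Q(A)W_\pm(A)]=q_\pm$. For $a<-q_-$, we have $W_-(a)=0\le W_+(a)$. For $a\ge-q_-$,
$$W_-(a)\ge\frac{\psi(0)}{h(q_-)}>\frac1{h(q_+)}\ge W_+(a).$$
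Since $\phi_Q$ is nondecreasing,
$$q_--q_+=\mathbb E\big[(\phi_Q(A)-\phi_Q(-q_-))(W_-(A)-W_+(A))\big]\ge0,$$
a contradiction. ∎

For Theorem 2, write $[x]=\min\{1,\max\{0,x\}\}$ and define, for $m\in[0,1)$,
$$\Psi(x)=\psi(1-q_0+q_0x),\qquad\omega_m=\frac1{1-m}\int_m^1\Psi,\qquad T_m(x)=\int_x^{x+1}\Psi\big(m+(1-m)[\xi]\big)\,d\xi .$$
The function $\Psi$ increases strictly from $\Psi(0)>0$ to $\Psi(1)=1$. Hence $\omega_m$ is strictly increasing in $m$, and $\Psi(m)<\omega_m<1$. Call $m$ *admissible* if, for all $x\in[-1,1]$,
$$\Psi(0)\le\omega_mT_m(x)\le\Psi(m)\quad\Longrightarrow\quad\omega_mT_m'(x)>\Psi(m)-\Psi(0).\tag{B.2}$$

**Lemma B.1.** *The admissible set is open in $[0,1)$ and contains $0$. Every admissible $m$ satisfies $\omega_m\Psi(m)<\Psi(0)$. If $\psi(x)=x$ and $q_0=1/2$, then $1/5$ is admissible.*

*Proof.* The pairs $(m,x)$ violating (B.2) form a closed set, and $[-1,1]$ is compact. This gives openness. For $m=0$, the premise fails at $x=\pm1$, and $T_0'>0$ on $(-1,1)$. For admissible $m$ the premise must fail at $x=-1$, where $T_m=\Psi(m)$ and $T_m'=0$. This gives the second claim.

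In the example, $\Psi(0)=0.5$, $\Psi(m)=0.6$, $\omega_m=0.8$, and $T_m(x)=0.6+0.2(x+1)^2$ on $[-1,0]$. The premise forces $x<0$ and $(x+1)^2\ge1/8$. Thus $\omega_mT_m'(x)\ge0.32/\sqrt8>0.1$. ∎

***Proof of Theorem 2.*** Let $s$ be admissible. Choose an admissible $m>s$ so close to $s$ that
$$\Psi(m)\,\frac{1-s}{1-m}<\Psi(s)+\varepsilon ,\tag{B.3}$$
and write $\omega=\omega_m$.

**Step 1: the market.** For small $\alpha>0$ put
$$\kappa=\alpha^2,\qquad c_0=\frac{1-q_0}2,\qquad p_0=q_0-\frac{c_0\alpha}\omega,\qquad p_1=q_0+c_0 .$$
With probability $\alpha^2$ the fit is uniform on $[-2,2]$. Otherwise it has the form $A=-q_0+\kappa(3+\xi)$. It is *excellent*, with $\xi$ uniform on $[4,5]$, with probability $\alpha$. It is *ordinary*, with $\xi$ uniform on $[0,1]$, with probability $1-\alpha-\alpha^2$.

For the shock, spread the following masses uniformly.

| Mass | Interval |
|---|---|
| $q_0/2$ | a unit interval in $[3,\infty)$ |
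| $p_0-q_0/2$ | $[q_0-1,\,0]$ |
| $p_1-p_0$ | $[q_0-1-6\kappa,\ q_0-1-5\kappa]$ |
| $1-p_1$ | a unit interval in $(-\infty,-4]$ |

Place the two outer intervals so that the mean is zero. Then mix in, with weight $\alpha^2$, the uniform law on a symmetric interval containing all four. Both assumptions hold. Up to errors of at most $\alpha^2$, we have $\phi_H=p_0$ on ordinary fits, $\phi_H=p_1$ on excellent fits, and $\phi_L=q_0/2$ on both.

Set $\beta_0=1-\alpha^3$ and $C=\alpha^{-2}$. Take any sequence $\alpha\to0$, with any parameters satisfying (2) and any long-run states. We show that, along a subsequence, both ratios in (3) have limit superior at most the left side of (B.3). The theorem then holds for all small $\alpha$.

Rescale ratings by $q(y)=q_0+\kappa(y-3)$. Workers enter at $y=3$, and an ordinary or excellent fit gives score $\kappa(y+\xi)$. Condition (2) implies
$$t_k/\kappa\le\alpha,\qquad N_0\kappa^2\to\infty .\tag{B.4}$$
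The hiring probability with an ordinary fit is
$$u_\alpha(y)=\int_y^{y+1}\psi(\Phi(\kappa x))\mathbf 1_{\{x\ge0\}}\,dx,$$
and with an excellent fit it is $u_\alpha(y+4)$. Thus $h(q(y))=u_\alpha(y)+O(\alpha)$, and (1) gives
$$V_\alpha(y):=\frac{\omega}{c_0\alpha}\,v_H(q(y))=\omega\,u_\alpha(y+4)-u_\alpha(y)+e_\alpha(y).\tag{B.5}$$
On bounded intervals, both the supremum norm and the Lipschitz constant of $e_\alpha$ are $O(\alpha)$. Indeed, every remaining term of $v_H$ has a coefficient $O(\alpha^2)$, and (A.1) applies with $\kappa\|f_A\|_\infty\le2$.

**Step 2: passing to the limit.** Consider the largest zero $q$ of $v_L$. If $q<q(-1)$, ordinary fits are rejected, so $h(q)=O(\alpha)$. Otherwise
$$q\,h(q)=g_L(q)\le(q_0/2+\alpha^2)\,h(q)+\alpha^2,$$
so $h(q)=O(\alpha^2)$. By Lemma 1, $w_L^A,w_L^B\to0$.

Let $\ell$ be the probability that a random worker is low-skilled and has a nonnegative score. The quantile $\Phi(\text{score})$ is uniform on $[0,1]$, so the probability of being low-skilled and hired is at least $\int_0^\ell\psi$. Therefore $\ell\to0$.

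Pass to a subsequence along which the distributions of the rescaled ratings of high-skilled workers converge on $[-\infty,\infty]$ to $\nu^A$ and $\nu^B$. Put
$$\nu=(1-s)\nu^A+s\nu^B,\qquad\Gamma(x)=\int[x-y]\,\nu(dy).$$
Since $\ell\to0$, we have $\psi(\Phi(\kappa x))\to\Psi(\Gamma(x))$ locally uniformly on $[0,\infty)$. Hence $u_\alpha$ and $V_\alpha$ converge locally uniformly to
$$u(y)=\int_y^{y+1}\Psi(\Gamma(x))\mathbf 1_{\{x\ge0\}}\,dx,\qquad V(y)=\omega\,u(y+4)-u(y).$$
For $y>0$, the derivative $u_\alpha'(y)$ is the difference of the integrand at $y+1$ and at $y$. So $V$ is $C^1$ on $(0,\infty)$, and the Lipschitz constant of $V_\alpha-V$ tends to zero on compact subsets of $(0,\infty)$.

We record two facts.

- **(F1)** If $y>3$ and $V(y)<0$, then $\nu([y,\infty])=0$. If $y<3$ and $V(y)>0$, then $\nu([-\infty,y])=0$.
- **(F2)** $V$ vanishes at every finite point of the support of $\nu$.

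For (F1), apply Lemma A.1(2) to both groups on a small fixed neighborhood of $y$. Use $\gamma=0$ in the first case and $\gamma=1$ in the second. The drift has the required sign by (A.4) and (B.4), and the exceptional mass is $O(1/(N_0\kappa^2))\to0$. For (F2), Lemma 1(3) bounds the integral of $|V_\alpha|$ against the rescaled distribution, over any bounded interval, by $O(\kappa/\alpha)\to0$.

**Step 3: a lower tier of mass $m$ must form.** Since $u(-1)=0$ and $u(3)\ge\Psi(0)$, we have $V(-1)>0$. The function $u$ is nondecreasing with a positive limit, and $\omega<1$, so $V(y)<0$ for large $y$. By (F1) and (F2), $\nu$ has compact support in $(-1,\infty)$. Let $\bar y$ be its largest point.

For $y\ge\bar y-3$ we have $u(y+4)=1$, so $V(y)=\omega-u(y)$. By (F2), $u(\bar y)=\omega$. The left derivative of $u$ at $\bar y$ is at least $1-\Psi(\Gamma(\bar y))$, which is positive because $\Gamma(\bar y)<1$. Hence
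$$V>0\quad\text{on }[\bar y-3,\bar y).\tag{B.6}$$
By (F2), $\nu$ consists of an atom at $\bar y$ and a mass $m'<1$ below $\bar y-3$.

If $m'=0$, then $u(\bar y)\le\omega_0<\omega$, which is impossible. So $m'>0$, and therefore $\bar y>2$. Now $u(\bar y)=\omega_{m'}$, which forces $m'=m$. Moreover $\bar y\ge6$, since otherwise (B.6) and (F1), applied at $\bar y-3$, would give $m'=0$.

**Step 4: the tipping point is the entry rating.** By Step 3,
$$\Gamma(x)=m+(1-m)[x-\bar y]\qquad\text{for }x\ge\bar y-2 .$$
On $[0,\bar y-1]$ we therefore have $\Psi(0)\le u\le\Psi(m)$ and $u'\le\Psi(m)-\Psi(0)$. On $[0,\bar y-5]$, Lemma B.1 gives
$$V\le\omega\Psi(m)-\Psi(0)<0 .$$
On $[\bar y-5,\bar y-3]$ we have $u(y+4)=T_m(y+4-\bar y)$, so (B.2) gives $V'>0$ at every zero of $V$ there. Together with (B.6), this shows that $V$ has exactly one zero $z$ in $[0,\bar y-1]$. It is negative before $z$ and positive after $z$, and $V'(z)>0$. By (F2), the lower tier lies in $(-1,z]$.

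If $z<3$, then (F1) excludes the lower tier. If $z>3$, then (F1) excludes the atom at $\bar y$. Hence $z=3$.

By the convergence in Step 2, for small $\alpha$ the function $v_H$ has exactly one zero $q^*$ in
$$I=[q(1/2),\,q(5)].$$
On $I$ it is negative before $q^*$ and positive after it, and $q^*=q_0+o(\kappa)$.

**Step 5: the bias decides who falls.** On $I$, for small $\alpha$, we have $h\ge h_0:=\Psi(0)/2$. By (B.5), $v_H$ is Lipschitz on $I$ with constant $\Lambda=C_1/\alpha$, where $C_1$ does not depend on $\alpha$. Put
$$\gamma=\frac{\pi h_0}{\Lambda+1},\qquad d=\frac{\gamma b}{3N_0}.$$
By (2) and (B.4), $N_0d^2\to\infty$ and $d=o(\kappa)$.

We claim that $q^*>q_0-d$ for small $\alpha$. Otherwise, along a subsequence, majority workers start at or above $q^*+d$ and have positive drift on $[q^*+d/2,\,q(5)]$. The mirror of Lemma A.1(2) gives $\nu^A([-\infty,5))=0$. The lower tier then contains only minority workers, which contradicts $m>s$.

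Now consider a high-skilled minority worker and his shifted rating with this $\gamma$. He starts at
$$x_1=q_0-3d<q^*-2d .$$
Suppose $x=q-\gamma t\in[q(1),\,q^*-d]$. By (B.4), $q\in I$ and $q-t\in[q(1/2),\,q^*-d]$. Also $v_H(q)\le v_H(x)+\Lambda\gamma t\le\Lambda\gamma t$. So (A.4) gives
$$\Delta\le\pi v_H(q-t)+t\,(\Lambda\gamma+\gamma-\pi h_0)=\pi v_H(q-t).$$
For fixed $\alpha$, the right side is bounded above by a negative constant. Lemma A.1(2), with $a=q(1)$ and $a'=q^*-d$, yields $\nu^B((1,\infty])=0$.

**Step 6: earnings.** On the support of $\nu^B$ we have $V(y)=0$ and $y+5\le6\le\bar y$. Thus
$$u(y)=\omega\,u(y+4)\le\omega\Psi(m).$$
The atom at $\bar y$ belongs entirely to the majority, so $\nu^A(\{\bar y\})=(1-m)/(1-s)$. Therefore
$$w_H^B\to\int u\,d\nu^B\le\omega\Psi(m),\qquad w_H^A\to\int u\,d\nu^A\ge\omega\,\frac{1-m}{1-s}.$$
Since $w_L^A,w_L^B\to0$, both ratios in (3) have limits at most $\Psi(m)(1-s)/(1-m)$. ∎

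***Proof of Proposition 2.*** A period has three outcomes: no hire, a satisfactory hire, or an unsatisfactory hire. An independent coin then decides whether a hire is reviewed. By the assumptions and $F_A(-1)>0$, all three outcome probabilities are bounded below by a positive constant.

At the same review counts and skill, (A.1) shows that these probabilities differ between the groups by at most $\pi\|f_A\|_\infty b/n_k$. The relative entropy of one period is therefore $O(\pi^2b^2/n_k^2)$. By the chain rule and (A.2), the relative entropy between the two lifetime histories is
$$O\Big(\pi^2b^2\sum_k\mathbb E\,n_k^{-2}\Big)=O(\pi^2b^2/N_0)=O\big(\pi^2(1-\beta)^2N_0\big).$$
Earnings per period are a function of the history with values in $[0,1]$. Pinsker's inequality completes the proof. ∎

## C Proofs from Section 4

***Proof of Theorem 3.*** Put
$$\tilde\psi(x)=\frac{\mathbb E[\sigma_Jx^J]}{\mathbb E\sigma_J},\qquad\tilde\eta=\eta\,\mathbb E\sigma_J .$$
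For any distribution of rivals, the counted reviews have the same transition probabilities as the reviews of the unfiltered market with parameters $(\tilde\psi,\tilde\eta)$. The two markets therefore have the same steady states. Earnings are still $\int h\,d\mu_Q^c$, with $h$ computed from the true $\psi$.

In part 1, $\tilde\psi\equiv1$. The zeros of the drift solve
$$q=\mathbb E[\phi_Q(A)\mid A\ge-q],$$
which is equation (8) of [14]. Its right side is nonincreasing in $q$, so the solution is unique. By Lemma 1(2), $\mu_Q^A$ and $\mu_Q^B$ are the same point mass.

In part 2, $\tilde\psi(0)<1$. Apply the construction of Theorem 2 to $(\tilde\psi,\tilde\eta)$. As $\alpha\to0$, low-skilled workers earn nothing, because $\ell\to0$. Let $\Psi$ and $\omega_m$ now be computed from the true $\psi$. A high-skilled worker at rescaled rating $y$ has limiting hiring probability
$$\int_y^{y+1}\Psi(\Gamma(x))\mathbf 1_{\{x\ge0\}}\,dx .$$
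This is at most $\Psi(m)$ for $y\le1$, where the minority lies. It equals $\omega_m$ at $\bar y$, where a fraction $(1-m)/(1-s)$ of the high-skilled majority lies. Hence
$$\limsup_{\alpha\to0}\frac{w^B}{w^A}\le\frac{(1-s)\,\Psi(m)}{\int_m^1\Psi}.$$
Choose $q_0$ close to one and then $0<s<m$ small. The right side approaches $\psi(0)/\int_0^1\psi$. ∎
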